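# Intersecting Conditional Constraint Manifolds by Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based task and motion planning must draw values that satisfy many lower-dimensional constraints at once. The main theorem of Garrett, Lozano-Pérez and Kaelbling (2018) gives conditions under which these values form a submanifold whose codimension is the sum of the individual codimensions. Each constraint must be a smooth submanifold that projects submersively onto its inputs, each parameter must be the output of exactly one constraint, and the dependencies must be acyclic. We give a short proof of this theorem under the same hypotheses. Each constraint is solved locally for some of its own output coordinates, and the solutions are substituted into one another. The only analytic tool is the inverse function theorem, applied to one constraint at a time. The proof also supplies charts, with which we show that composing dense, independently randomized conditional samplers reaches any given nonempty open subset of the intersection with probability one.

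## 1 Introduction

A robot that rearranges objects must choose placements, grasps, configurations, and trajectories that agree with one another. The constraints that express this agreement typically have measure zero, so independent sampling of the variables will not satisfy them. Planners instead sample in sequence, for example a placement, then a grasp, then an inverse kinematic solution for the two. Analyzing such a planner requires knowing what space the sequence explores.

Garrett et al. (2018, Theorem 1) show that this space is a submanifold of the expected dimension, provided that the constraints are smooth, project submersively onto their inputs, and can be ordered so that every parameter is chosen once and before it is used. They prove this by intersecting the constraints one by one and checking that each is transverse to the intersection of its predecessors.

The contribution of this paper is a simpler proof of the full theorem. The key observation is that, locally, *a conditional constraint is an assignment statement*: it leaves some output coordinates free and computes the others. A list of assignments in dependency order is a program that computes a function, and the intersection is the graph of that function. Derivatives are therefore needed only within individual constraints, and constraints are combined by composition alone.

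## 2 Related Work

Garrett et al. (2017, 2018) introduced factored transition systems and conditional samplers. Both theorems below are theirs, and the only proof of Theorem 1 that we know of in the literature is the one in their 2018 paper. It extends each constraint and each partial intersection to a common product space, splits the tangent spaces of these products, verifies transversality, and applies the transverse intersection theorem at every step. Our argument needs none of these steps.

Textbook results (Guillemin and Pollack 1974; Tu 2010) suggest two other routes. One can view each new intersection as a fiber product along a submersion, but the fact that such a product is a manifold is essentially the two-constraint case of the theorem. One can also stack local defining equations, prove that the combined Jacobian is surjective, and invoke the regular level set theorem. Like the original proof, both routes establish a rank condition linking several constraints and then call on a theorem that converts it into a manifold. In contrast, we never differentiate the combined system, and we write its chart down directly.

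The ingredients of our proof are classical. That a submanifold is locally a graph over some of the ambient coordinates is an exercise in Guillemin and Pollack (1974, Chapter 1, §3). Wehage and Haug (1982) split coordinates into independent and dependent ones to simulate constrained mechanisms. Forward substitution is the usual way to solve acyclic structural equations (Pearl 2009). Iyer et al. (2026) plan in explicit parameterizations of end-effector constraints built from inverse kinematics, and Orthey et al. (2026) study dense sampling along trees of projections.

Our work combines the first three of these ideas. The link is that the submersion hypothesis is exactly what allows every dependent coordinate of a constraint to be chosen among its outputs.

## 3 Factored Constraints

We recall the part of the model of Garrett et al. (2018) that the theorem uses. Let $\Theta$ be a finite set of parameter indices. Parameter $p$ takes values in a smooth manifold $\mathcal Z_p$ without boundary. Dimension zero is allowed, which covers discrete parameters. For $P\subseteq\Theta$, write $\mathcal Z_P=\prod_{p\in P}\mathcal Z_p$, and write $z_P$ for the $P$-components of $z\in\mathcal Z_\Theta$. An empty product is a single point.

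**Definition 1.** A *constraint* on parameters $P$ is a set $R\subseteq\mathcal Z_P$. Its *extended form* is $R{\uparrow}^\Theta=\{z\in\mathcal Z_\Theta \mid z_P\in R\}$.

Once the discrete actions of a plan are fixed, the valid parameter values are the intersection of finitely many extended constraints.

## 4 Sample Spaces

### 4.1 Dimensionality-reducing constraints

The whole argument can be seen in a planar example. An object at $(p_1,p_2)$ rests on the floor, and a robot at $(q_1,q_2)$ must be at unit distance from it. Near a solution in which the robot is higher than the object, the two constraints read

$$p_2=0,\qquad q_2=p_2+\sqrt{1-(q_1-p_1)^2}.$$

Substituting the first into the second expresses $(p_2,q_2)$ as a smooth function of $(p_1,q_1)$. The solutions thus form a graph of codimension two.

Where the robot is level with the object, we solve the second constraint for $q_1$ instead. What matters is that we never have to solve it for $p_1$ or $p_2$, which have already been chosen.

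### 4.2 Intersection of Manifolds

**Topological Tools:** A subset $N$ of a smooth manifold is a *submanifold of codimension $c$* if each point of $N$ lies in an ambient chart in which $N$ is the zero set of the last $c$ coordinates. Submanifolds are thus embedded and carry the subspace topology. The empty set satisfies the definition vacuously.

A smooth map is a *submersion* if its differential is surjective at every point. Equivalently, by transposition, local coordinates on the target pull back to functions with linearly independent differentials.

Apart from linear algebra, we use one result (Tu 2010, Section 6).

> **Inverse function theorem.** If smooth functions $f_1,\dots,f_m$ on a manifold $M$ have differentials that form a basis of the cotangent space at a point, then $(f_1,\dots,f_m)$ is a chart of $M$ on a neighborhood of that point.

**Conditional Constraints:** A conditional constraint divides its parameters into those it is given and those it produces.

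**Definition 2.** A *conditional constraint manifold* $\langle I,O,M\rangle$ consists of disjoint sets of *inputs* $I$ and *outputs* $O$, and a nonempty submanifold $M\subseteq\mathcal Z_{I\cup O}$ whose projection $M\to\mathcal Z_I$ is a submersion.

Given several of these, write $P_i=I_i\cup O_i$, and let $\operatorname{codim}M_i$ be the codimension of $M_i$ in $\mathcal Z_{P_i}$. We can now state and prove the main theorem.

**Theorem 1** (Garrett et al. 2018, Theorem 1)**.** *Let $\langle I_i,O_i,M_i\rangle$, $i=1,\dots,n$, be conditional constraint manifolds. Suppose that $O_1,\dots,O_n$ partition $\Theta$ and that the constraints can be numbered so that $I_i\subseteq O_1\cup\dots\cup O_{i-1}$ for every $i$. Then*

$$S=\bigcap_{i=1}^n M_i{\uparrow}^\Theta$$

*is a submanifold of $\mathcal Z_\Theta$ of codimension $\sum_{i=1}^n\operatorname{codim}M_i$.*

*Proof.* Fix $a\in S$ and scalar coordinates on each $\mathcal Z_p$ near $a_p$. Let $u_i$ be the list of input coordinates of constraint $i$.

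*Solve.* Restrict the coordinates of $\mathcal Z_{P_i}$ to $M_i$ and take their differentials at $a_{P_i}$. Together they span the cotangent space of $M_i$, and those of $u_i$ are independent by the submersion hypothesis. Hence some list $x_i$ of output coordinates completes them to a basis. Let $y_i$ be the remaining output coordinates, of which there are $\operatorname{codim}M_i$.

By the inverse function theorem, $(u_i,x_i)$ is a chart of $M_i$ near $a_{P_i}$, in which $y_i$ is a smooth function $g_i$. Because $M_i$ is embedded, there is an open neighborhood $U_i$ of $a_{P_i}$ in $\mathcal Z_{P_i}$ on which

$$z_{P_i}\in M_i\iff y_i=g_i(u_i,x_i). \tag{1}$$

*Substitute.* Since the $O_i$ partition $\Theta$, the lists $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_n)$ together contain every coordinate exactly once. By the ordering, $u_i$ contains only entries of $x_j$ and $y_j$ with $j<i$. Substituting each equation of (1), in order, into the later ones therefore gives an equivalent system

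$$y_i=G_i(x_1,\dots,x_i),\qquad i=1,\dots,n. \tag{2}$$

At $x=x(a)$ the substitutions reproduce $a$, so the compositions $G_i$ are defined and smooth near $x(a)$.

Thus, near $a$, the set $S$ is the graph of $G=(G_1,\dots,G_n)$. The map $(x,y)\mapsto(x,\,y-G(x))$ has smooth inverse $(x,w)\mapsto(x,\,w+G(x))$. It is therefore a chart, and in it $S$ is the zero set of the last $\sum_i\operatorname{codim}M_i$ coordinates. ∎

Any of the lists in the proof may be empty. For the passage to (1), write the domain of the chart $(u_i,x_i)$ as $M_i\cap U$ with $U$ open, and let $W$ be its image. Then $M_i\cap U$ is exactly the graph of $g_i$ over $W$, so one may take $U_i=U\cap\{(u_i,x_i)\in W\}$.

Following Garrett et al., we call $S$ a *sample space*. Their dimension formula can be read off from the proof. The coordinates $x$ parameterize $S$, so a nonempty $S$ has dimension

$$\sum_{i=1}^n|x_i|=\sum_{i=1}^n\big(\dim M_i-\dim\mathcal Z_{I_i}\big).$$

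Some tool like the inverse function theorem is to be expected, because Theorem 1 itself implies that the fibers of a submersion $f$ are submanifolds. To see this, take $M_1=\{b\}$ and $M_2=\{(f(v),v)\}$, with the first component as input. Then $S=\{b\}\times f^{-1}(b)$.

## 5 Conditional Samplers

Garrett et al. use Theorem 1 to justify sampling the constraints in order. Their argument selects a box in a chart of $S$ that has one block of coordinates per constraint. Equation (2) provides such a chart explicitly, and we now carry out their argument with it.

**Definition 3.** A *conditional sampler* for $\langle I,O,M\rangle$ maps an input $v\in\mathcal Z_I$ to a possibly random sequence in $\mathcal Z_O$. It is *dense* if, for each $v$ whose fiber $\{w\mid(v,w)\in M\}$ is nonempty, the sequence is a dense subset of that fiber with probability one.

Samplers $\psi_1,\dots,\psi_n$ *generate* $z\in\mathcal Z_\Theta$ if $z_{O_i}$ occurs in $\psi_i(z_{I_i})$ for every $i$.

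**Theorem 2** (after Garrett et al. 2018, Theorem 2)**.** *Under the hypotheses of Theorem 1, let $\psi_i$ be a dense conditional sampler for $\langle I_i,O_i,M_i\rangle$, and let the samplers use independent randomness, if any. Let $N$ be a nonempty open subset of $S$. With probability one, the samplers generate a point of $N$.*

*Proof.* Apply the proof of Theorem 1 at a point $a\in N$. By continuity, there is an open box $X_1\times\dots\times X_n$ around $x(a)$ on which $(x,G(x))$ lies in $N$ and has its $P_i$-components in $U_i$ for every $i$.

Suppose that we have selected outputs of $\psi_1,\dots,\psi_{i-1}$ with $x_j\in X_j$ and $y_j=G_j(x_1,\dots,x_j)$ for $j<i$. These fix the input of $\psi_i$. In the fiber of $M_i$ over this input, consider the points that lie in $U_i$ and have $x_i\in X_i$. This set is open in the fiber. It is also nonempty: extend $(x_1,\dots,x_{i-1})$ to any $x$ in the box and take the $P_i$-components of $(x,G(x))$.

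By density and independence, $\psi_i$ outputs a point of this set with probability one. Select the first such output. By (1), it satisfies $y_i=G_i(x_1,\dots,x_i)$. After $n$ selections, we have generated a point $(x,G(x))\in N$. ∎

A set of constraints is *robustly satisfiable* when all points of some nonempty open subset of a sample space satisfy it. For such constraints, Theorem 2 shows that dense, independently randomized samplers for that sample space generate a solution with probability one.

## 6 Conclusion

We gave a proof of the intersection theorem of Garrett et al. (2018) that solves each constraint separately and then substitutes. Each hypothesis is used once. The submersion condition places the dependent coordinates among the outputs, the partition condition ensures that no coordinate is assigned twice, and the ordering allows the assignments to be evaluated in sequence. The resulting chart follows the order in which a planner samples, so the coverage guarantee for dense conditional samplers comes from the same construction.
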